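# Exact Minimax Risk for the White Noise Model on Spheres of Growing Dimension

Claude

*Autonomous unpublished manuscript*

Proposed running head: Minimax Risk on High-Dimensional Spheres

**Abstract**

A Hölder function of fixed order $0<\beta\le1$ on the $d$-dimensional sphere is observed in Gaussian white noise and estimated in the uniform norm. Klemelä (1999) found the asymptotic minimax risk for fixed $d$. We let $d$ vary with the effective sample size $n\to\infty$. For $d=O(\log n)$ we find the minimax expected error with relative error $o(1/d)$. In this range, that determines the sample size needed for a given accuracy up to a factor $1+o(1)$. For arbitrary $d$ we give the first order asymptotics under convex losses of at most polynomial growth, and we find the exact range of dimensions in which convexity can be dropped.

**Key Words:** asymptotic minimax risk, exact constants, high dimension, moment matching, Poisson prior, spherical data, uniform norm.

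## 1 Introduction

Let $S_d$, $d\ge1$, be the unit sphere of $\mathbf R^{d+1}$, with area $|S_d|$, uniform probability measure $\mu$ and geodesic distance $\delta$. We observe
$$dX(x)=f(x)dx+\epsilon\,dW(x),\qquad x\in S_d,$$
where $W$ is Gaussian white noise with respect to area. The signal belongs to
$$\Lambda(\beta,L)=\{f:\ |f(x)-f(y)|\le L\delta(x,y)^\beta,\ x,y\in S_d\}.$$
The exponent $0<\beta\le1$ is fixed throughout, while $d$, $L$ and $\epsilon$ may vary. The effective sample size is $n=L^2|S_d|/\epsilon^2$. Let
$$R=\inf_{\hat f}\sup_{f\in\Lambda(\beta,L)}E_f\|\hat f-f\|_\infty ,$$
where estimators are jointly measurable in the data and in $x$.

For $0<\theta\le\pi$ put
$$g_x(y)=\big(\theta^\beta-\delta(x,y)^\beta\big)_+,\qquad v(\theta)=\mu\{g_x>0\},\qquad I(\theta)=\int g_x^2\,d\mu,$$
$$n_d(\theta)=\frac{2\log(1/v(\theta))}{I(\theta)}.$$
The function $n_d$ decreases continuously from $\infty$ to $0$. Define $\theta_n$ by $n_d(\theta_n)=n$, and let $\psi=L\theta_n^\beta$.

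**Theorem 1** *If $n\to\infty$ and $d=O(\log n)$, then*
$$R=\psi\,\big(1+o(1/d)\big).$$
*Consequently, if $n^*(d,\theta)$ is the infimum of those $n$ for which $R\le L\theta^\beta$, then for every fixed $\theta_1<\pi/2$,*
$$n^*(d,\theta)\sim n_d(\theta)\qquad\text{as } d+1/\theta\to\infty,\quad 0<\theta\le\theta_1 .$$

The precision $o(1/d)$ is what an exact constant requires in high dimension, because doubling $n$ changes $\psi$ only by a relative amount of order $1/d$.

The answer can be made explicit (see the Appendix). For fixed $d$ and $L$,
$$\psi\sim L^{d/(2\beta+d)}\left(\frac{(\beta+d)d^2}{|S_{d-1}|\beta^2}\,\epsilon^2\log\epsilon^{-2}\right)^{\beta/(2\beta+d)},\tag{1}$$
which is the value obtained by Klemelä (1999). If $n$ and $d$ both tend to infinity, then
$$\theta_n\sim\arcsin\left\{\left(\frac{\log n}{n}\right)^{1/(2\beta+d)}\right\}.\tag{2}$$
For fixed $0<\theta<\pi/2$ and $d\to\infty$, Theorem 1 gives
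$$n^*(d,\theta)\sim\frac{\sqrt{2\pi}\,\cos^3\theta\,\log(1/\sin\theta)}{\beta^2\,\theta^{2\beta-2}}\cdot\frac{d^{7/2}}{\sin^{d+2}\theta}.\tag{3}$$

We also treat general losses, with no restriction on $d$. Call $w:[0,\infty)\to[0,\infty)$ a loss function if it is continuous and nondecreasing, vanishes at $0$, and grows at most polynomially. Put
$$r(w)=\inf_{\hat f}\sup_{f\in\Lambda(\beta,L)}E_f\,w\big(\psi^{-1}\|\hat f-f\|_\infty\big).$$

**Theorem 2** *Let $n\to\infty$, and let $d$ vary arbitrarily with $n$.*

*(i) For every convex loss function, $r(w)\to w(1)$.*

*(ii) The convergence $r(w)\to w(1)$ holds for every loss function if and only if*
$$\limsup\theta_n\le2^{-1/\beta}\pi .$$
*If this condition is violated, the convergence fails for a bounded loss function.*

By (2), the condition in (ii) is equivalent to $\liminf d^{-1}\log n\ge-\log\sin(2^{-1/\beta}\pi)$. It holds for fixed $d$, so (1) and Theorem 2 contain Theorem 1 of Klemelä (1999). It also holds whenever $\beta=1$. When $\log n=o(d)$, we have $\psi\sim L(\pi/2)^\beta$, and a constant estimator attains this error. In that range we prove only the first order statement.

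The exact constant for the uniform norm was found by Korostelev (1993) on an interval. Donoho (1994) connected it with optimal recovery and treated higher smoothness. Korostelev and Nussbaum (1999) considered densities, and Bertin (2004) considered anisotropic classes. Bubenik, Carlsson, Kim and Luo (2010) extended the spherical result to regression on compact manifolds with $0<\beta\le1$. The dimension is fixed in all of these works. For the $L_2$-loss, Pinsker constants on spheres of growing dimension were studied by Lu, Ding, Zhang and Lin (2024).

Neither half of the classical proof gives (3).

- The classical upper bound adds the largest bias to the largest stochastic error. For fixed $\theta$, the maximum of the standardized noise is of larger order than $\sqrt d$, which is too large. We use the same kernel, but show that its bias can be nearly maximal only on a small set.
- The classical lower bound uses bumps with disjoint supports. For fixed $\theta$, the number of disjoint caps is exponentially smaller than $1/v(\theta)$ (Rankin, 1955), and this loses the constant. We use overlapping bumps at Poisson locations, all of one sign. We hide that sign by adding many faint independent copies of the configuration.

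The crossing argument in Section 2 is a form of the Monge–Mather shortening principle (Villani, 2009, Chapter 8). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999). Lemma 4 is a cumulant expansion in the spirit of Barbour (1986), and its proof is modelled on the iteration of the Kirkwood–Salsburg equations (Ruelle, 1969).

Sections 2 and 3 prove Theorem 1, and Section 4 proves Theorem 2. After division by $L|S_d|$ we may assume that $L=1$ and
$$dX=f\,d\mu+n^{-1/2}dW,$$
where $W$ is now white noise with respect to $\mu$. We write $\Lambda=\Lambda(\beta,1)$ and, for a radius $\theta$,
$$u=\theta^\beta,\qquad v=v(\theta),\qquad N=1/v,\qquad t^2=nI(\theta),\qquad \tau=I(\theta)\Big/\!\int g_x\,d\mu .$$
Positive constants $c,C$ depend only on $\beta$ and $\theta_1$ unless stated otherwise. Under the assumptions of Theorem 1, the Appendix shows that any radius with $n/2\le n_d(\theta)\le2n$ eventually satisfies, for some fixed $\theta_1<\pi/2$,
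$$\theta\le\theta_1,\qquad N\to\infty,\qquad \log N\ge cd,\qquad \tau\asymp u/d.\tag{4}$$

## 2 The Upper Bound

Consider the kernel estimator
$$\hat f(x)=\int g_x\,dX\Big/\int g_x\,d\mu .$$
Let $Q_x$ be the probability measure with density proportional to $g_x$, and let $Z(x)=I(\theta)^{-1/2}\int g_x\,dW$. For $f\in\Lambda$ define
$$e_x(y)=f(y)-f(x)+\delta(x,y)^\beta\ge0,\qquad \eta(x)=\tau^{-1}\int e_x\,dQ_x .$$
Since $\int\delta(x,\cdot)^\beta dQ_x=u-\tau$, we have
$$f(x)-\hat f(x)=u-\tau\big(1+\eta(x)+Z(x)/t\big).\tag{5}$$

We use standard facts about continuous Gaussian processes (Boucheron, Lugosi and Massart, 2013). If the variances are at most $\sigma^2$, the supremum is sub-Gaussian with parameter $\sigma$. It exceeds its mean, or its median, by more than $z\sigma$ with probability at most $e^{-z^2/2}$. In particular,
$$E\sup_{T_1\cup\dots\cup T_m}Z\le\max_iE\sup_{T_i}Z+\sqrt{2\log m}.\tag{6}$$
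The Sudakov–Fernique inequality says that, of two centred processes, the one with smaller $L_2$ increments has the smaller expected supremum. We also use Dudley's entropy bound.

**Lemma 3** *Let $d\ge1$, $\theta\le\theta_1$, $f\in\Lambda$ and $K\ge1$. If $H_K=\{x:\eta(x)\le K\}$ is nonempty, then*
$$E\sup_{H_K}Z\le\sqrt{2\log N}+CKd^{1/4}.$$

*Proof.* By Lemma 7(a), at most $2^dN$ caps of radius $\theta$ cover the sphere. For $d$ below any fixed $d_0$, the $L_2$ increments of $Z$ are at most $C(\delta(x,x')/\theta)^\beta$. Dudley's bound then shows that the expected supremum on each cap is bounded, and (6) gives the claim. We may therefore assume that $d$ is large.

By Lemma 7(c) and the Sudakov–Fernique inequality, the expected supremum on each of these caps is at most $Cd$. This proves the claim when $K>d^{3/4}/16$. For the remaining $K$, put
$$r=\theta K^{1/2}d^{-3/8}\le\theta/4,$$
and let $x_1,\dots,x_m$ be a maximal $r$-separated subset of the compact set $H_K$. We bound $m$ first, and then the supremum near each $x_i$. Both steps use the following consequence of the Hölder condition:
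$$f(x')\ge f(x)\quad\Longrightarrow\quad e_x(y)\ge\delta(x,y)^\beta-\delta(x',y)^\beta.\tag{7}$$

*The number of points.* With $C_1$ from Lemma 7(b), define for $x\in H_K$
$$D_x=\{y:\ \theta(1-C_1/d)\le\delta(x,y)\le\theta,\quad e_x(y)\le4K\tau\}.$$
That lemma and Markov's inequality give $Q_x(D_x)\ge1/2$. By the Cauchy–Schwarz inequality, $\mu(D_x)\ge cv$.

Let $\lambda=C_2d^{-1/4}$, where $C_2$ is chosen below; we take $d_0$ so large that $\lambda\le1/2$. Contract $D_x$ along geodesics towards $x$, multiplying distances from $x$ by $1-\lambda$. The image $D_x^*$ has measure at least $c(1-\lambda)^dv$, by concavity of the sine.

We claim that the sets $D_{x_i}^*$ are disjoint. Suppose that $x,x'$ are two of the $x_i$, with $f(x')\ge f(x)$, and that $z\in D_x^*\cap D_{x'}^*$. Let $y\in D_x$ be the preimage of $z$, and let $\varphi$ be the angle at $z$ between the directions to $x$ and $x'$. Then
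$$r\le\delta(x,x')\le C_1\theta/d+\theta\varphi,$$
so $\varphi\ge r/(2\theta)$.

Put $a=\delta(x',z)\in[\theta/4,(1-\lambda)\theta]$ and $b=\delta(z,y)\in[\lambda\theta/2,\lambda\theta]$. The angle at $z$ between $x'$ and $y$ is $\pi-\varphi$. The spherical law of cosines gives
$$\cos\delta(x',y)=\cos(a+b)+\sin a\sin b\,(1-\cos\varphi)\ge\cos\theta+c\lambda r^2 .$$
Hence $\delta(x',y)\le\theta-c\lambda r^2/\theta=\theta(1-cC_2K/d)$, with $c$ independent of $C_2$. By (7),
$$4K\tau\ge e_x(y)\ge u(\beta cC_2K-C_1)/d .$$
Since $\tau\le Cu/d$, this is impossible for large $C_2$. The claim follows, and so $m\le N\exp(Cd^{3/4})$. As $\log N\ge cd$,
$$\sqrt{2\log m}\le\sqrt{2\log N}+Cd^{1/4}.\tag{8}$$

*The local supremum.* Let $T$ be the set of points of $H_K$ within distance $r$ of $x_i$, and let $x$ minimize $f$ on $T$. Write $y=x\cos\rho+\omega\sin\rho$, with $\rho\le\theta$ and $\omega$ a unit vector in $x^\perp$. For $x'\in T$,
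$$\cos\delta(x',y)-\cos\rho\ge(\omega\cdot x')\sin\rho-2r^2 .$$
For $0\le\rho'\le\rho\le\theta$ we have $\rho^\beta-\rho'^\beta\ge\beta\theta^{\beta-2}(\cos\rho'-\cos\rho)$. Applying (7) to the point of $T$ nearest to $y$ gives
$$e_x(y)\ge\beta\theta^{\beta-2}\Big(\sin\rho\,\sup_{x'\in T}\omega\cdot x'-2r^2\Big).$$
Under $Q_x$, the vector $\omega$ is uniform and independent of $\rho$, and $E\sin\rho\ge c\theta$. Integrating and using $\eta(x)\le K$, we get
$$E\sup_{x'\in T}\omega\cdot x'\le C(K\theta/d+r^2/\theta)\le CK\theta d^{-3/4}.$$

The projection onto $x^\perp$ changes distances in $T$ by at most an absolute factor, because $2r<\pi/4$. Let $G$ be a standard Gaussian vector in $x^\perp$. Lemma 7(c) and the Sudakov–Fernique inequality give
$$E\sup_TZ\le\frac{C\sqrt d}{\theta}\,E\sup_{x'\in T}G\cdot x'\le CKd^{1/4}.$$
Together with (6) and (8), this proves the lemma. $\square$

Fix $0<\gamma<1$ and choose $\theta$ so that $n_d(\theta)=n/(1+\gamma)$. Then $t^2=2(1+\gamma)\log N$, and $u\le\psi(1+C\gamma/d)$ by Lemma 7(d). Sort the points $x$ according to $K-1\le\eta(x)<K$. By (5) and Lemma 3, for large $n$,
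$$P_f\Big(\sup(f-\hat f)>u\Big)\le\sum_{K\ge1}P\Big(\sup_{H_K}(-Z)>Kt\Big)\le\sum_{K\ge1}e^{-K^2(t-\sqrt{2\log N}-Cd^{1/4})^2/2}.$$
By (4), this tends to zero uniformly in $f$. The same holds for $\hat f-f$, by symmetry.

Thus the median of $\|\hat f-f\|_\infty$ is eventually at most $u$. The standard deviation of $\hat f(x)$ is $\tau/t$, so
$$\sup_{f\in\Lambda}P_f\big(\|\hat f-f\|_\infty>u+z\tau/t\big)\le e^{-z^2/2},\qquad z>0.\tag{9}$$
Since $\tau/t=o(u/d)$ and $\gamma$ is arbitrary, $R\le\psi(1+o(1/d))$.

## 3 The Lower Bound

Fix $0<\gamma<1/6$ and choose $\theta$ so that $n_d(\theta)=n/(1-3\gamma)$. Then
$$t^2=2(1-3\gamma)\log N,\qquad u\ge\psi(1-C\gamma/d).$$
It suffices to prove $R\ge u(1-o(1/d))$. Passing to subsequences, we may assume either that $\theta\to0$ or that $\theta\ge\theta_0>0$.

Let $P_1,P_2$ be finite sets at distance at least $2^{1/\beta}\theta$ from each other. With an empty maximum taken to be zero,
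$$f=\max_{x\in P_1}g_x-\max_{x'\in P_2}g_{x'}\ \in\Lambda.\tag{10}$$
Indeed, the two maxima lie in $\Lambda$ and are never both positive. If $f(y)>0>f(y')$, then for some $x\in P_1$ and $x'\in P_2$ the triangle inequality for $\delta^\beta$ gives
$$f(y)-f(y')=2u-\delta(x,y)^\beta-\delta(x',y')^\beta\le\delta(y,y')^\beta .$$

The case $\theta\to0$ follows by Korostelev's argument. A maximal $2^{1/\beta}\theta$-separated set has $m\ge2^{-d/\beta}N=N^{1-o(1)}$ points $x_i$. Take $f=\sum\sigma_ig_{x_i}$ with independent uniform signs, which lies in $\Lambda$ by (10). An error smaller than $u$ identifies all the signs. The Bayes probability of doing so is $\Phi(t)^m$, where $\Phi$ is the standard normal distribution function. For large $n$ we have $m(1-\Phi(t))\ge N^\gamma$, and hence
$$\inf_{\hat f}\sup_{f\in\Lambda}P_f(\|\hat f-f\|_\infty\ge u)\ge1-\exp(-N^\gamma)=1-o(1/d).\tag{11}$$

For the rest of this section, $\theta_0\le\theta\le\theta_1$, and constants may also depend on $\theta_0$ and $\gamma$. By (4) and Lemma 7,
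$$d\to\infty,\qquad\log N\asymp d,\qquad nv\le Cd^3.\tag{12}$$

Put $M=N^{1-\gamma}$. Let $\Xi$ be a Poisson process of points $z=(x,s)\in S_d\times[0,1]$ with intensity $M\,dz$, where $dz=\mu(dx)ds$. We call $x$ the centre of $z$ and $\{g_x>0\}$ its cap. The marks $s$ serve only to order the points. For a finite configuration $\xi$ put
$$Y_\xi=\max_{(x,s)\in\xi}g_x,\qquad \Delta_z(\xi)=Y_{\xi\cup z}-Y_\xi,\qquad Y=Y_\Xi .$$
Then $Y_\xi\in\Lambda$ and $0\le\Delta_z(\xi)\le g_x$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for bounded measurable $h$,
$$E\sum_{z\in\Xi}h(z,\Xi)=M\int Eh(z,\Xi\cup z)\,dz.\tag{13}$$

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $L_2((n\mu)^{\otimes k})$, for any $k$. Given a test $0\le\chi(X)\le1$, let $\phi(f)=E_f\chi$. The Wiener chaos expansions of $\chi$ and of the likelihood ratio under $P_f$ (Janson, 1997) give symmetric kernels $\phi_k(f)$ such that
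$$\phi(f+h)=\sum_{k\ge0}\frac{\langle\phi_k(f),h^{\otimes k}\rangle_n}{k!},\qquad \sum_{k\ge0}\frac{\|\phi_k(f)\|_n^2}{k!}=E_f\chi^2\le1.\tag{14}$$

The next lemma says that a test is sensitive to only a bounded number of powers of the amplitude of $Y$.

**Lemma 4** *There is an integer $k_0$, independent of $d$, with the following property. For large $d$ there are nonrandom kernels $\kappa_1,\dots,\kappa_{k_0}$ such that, for every test, every $F\in L_2(\mu)$ and every $|a|\le1$,*
$$\left|\partial_aE\phi(F+aY)-\sum_{k=1}^{k_0}\frac{a^{k-1}}{k!}\big\langle E\phi_k(F+aY),\kappa_k\big\rangle_n\right|\le\frac1N .$$

*Proof.* For a sequence $U=(U_k)_{k\ge1}$ of symmetric kernels define
$$\|U\|^2=\sum_{k\ge1}\frac{\|U_k\|_n^2}{k!},\qquad \mathcal L(U,f)=\sum_{k\ge1}\frac{a^{k-1}}{k!}\langle\phi_k(f),U_k\rangle_n .$$
By (14), $|\mathcal L(U,f)|\le\|U\|$. For bounded functions $b,h$ define a sequence $\mathcal E(b,h)$ and a linear operator $\Sigma_h$ by
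$$\mathcal E(b,h)_k(y)=\sum_{l=1}^kb(y_l)\prod_{l'\ne l}h(y_{l'}),\qquad (\Sigma_hU)_k(y)=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}U_{|A|}(y_A)\prod_{l\notin A}h(y_l).$$
Then $\Sigma_h\mathcal E(b,h')=\mathcal E(b,h+h')$. By (14), $\mathcal L(\mathcal E(b,h),f)$ is the derivative of $\phi$ at $f+ah$ in the direction $b$. Hence every finite linear combination $U$ of such sequences satisfies
$$\mathcal L(U,f+ah)=\mathcal L(\Sigma_hU,f).\tag{15}$$

*The expansion.* Let $\xi_{<s}$ be the part of $\xi$ with marks below $s$. Put $U^0(\xi)=\mathcal E(Y_\xi,0)$. Given points $z_i=(x_i,s_i)$, define recursively
$$U^j(\xi)=\Sigma_{\Delta_{z_j}(\xi)}\Big[U^{j-1}(\xi_{<s_j}\cup z_j)-U^{j-1}(\xi_{<s_j})\Big].\tag{16}$$
Thus $U^j$ depends on $z_1,\dots,z_j$ as well as on $\xi$.

The bracket in (16), evaluated at $\xi=\Xi$ and summed over $z_j\in\Xi$, telescopes to $U^{j-1}(\Xi)-U^{j-1}(\emptyset)$. Write $f=F+aY$. Adding $z_j$ to $\Xi$ changes $f$ by $a\Delta_{z_j}(\Xi)$, so (13) and (15) give
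$$E\mathcal L(U^{j-1}(\Xi),f)=E\mathcal L(U^{j-1}(\emptyset),f)+M\int E\mathcal L(U^j(\Xi),f)\,dz_j .$$

Put $V^j(\xi)=M^j\int U^j(\xi)\,dz_1\cdots dz_j$ and $J=\lceil3/\gamma\rceil$. We have $\partial_aE\phi(f)=E\mathcal L(U^0(\Xi),f)$ and $U^0(\emptyset)=0$. Iteration therefore yields the exact identity
$$\partial_aE\phi(f)=\sum_{j=1}^{J-1}E\mathcal L(V^j(\emptyset),f)+E\mathcal L(V^J(\Xi),f).\tag{17}$$

*Size and support of the kernels.* Let $G=g_{x_1}+\dots+g_{x_j}$. We have
$$U^1(\xi)=\mathcal E\big(\Delta_{z_1}(\xi_{<s_1}),\Delta_{z_1}(\xi)\big).$$
By induction, $U^j(\xi)$ is a signed sum of $2^{j-1}$ terms $\mathcal E(b,h)$ with $0\le b,h\le G$. Thus, for every $\xi$,
$$|U^j_k(\xi)(y)|\le2^jk\prod_{l=1}^kG(y_l).\tag{18}$$
This bound also justifies the interchanges of sums and integrals above.

Form a bipartite graph on $x_1,\dots,x_j$ and $y_1,\dots,y_k$ by joining $x_i$ to $y_l$ when $\delta(x_i,y_l)<\theta$. We claim that $U^j_k(\xi)(y)=0$ unless this graph is connected.

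Let $B_i$ be the cap of $z_i$. The value $\Delta_{z_i}(\xi)(y_l)$ is zero if $y_l\notin B_i$. Otherwise it depends only on the points of $\xi$ whose caps contain $y_l$. By induction, $U^j_k(\xi)(y)$ depends only on the points of $\xi$ whose caps contain some $y_l\in B_1\cup\dots\cup B_j$. For $j\ge2$, the bracket in (16) therefore vanishes at every $y_A$ unless some $y_l$ lies in $B_j\cap(B_1\cup\dots\cup B_{j-1})$. A second induction shows that all the $x_i$ lie in one component whenever the kernel is nonzero. By (18), every $y_l$ is then joined to some $x_i$. This proves the claim.

*High orders.* Let $G'$ be an independent copy of $G$, with all centres independent and uniform. For $j\le J$, (18) and convexity give
$$\|V^j_k(\xi)\|_n^2\le M^{2j}4^jk^2E\langle G,G'\rangle_n^k\le(2N)^{2J}(4J^2)^kE\langle g_x,g_{x'}\rangle_n^k .$$
By Lemma 8, there is $k_0$ such that, for large $d$, all $j\le J$ and all $\xi$,
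$$\sum_{k>k_0}\|V^j_k(\xi)\|_n^2/k!\le N^{-3}.\tag{19}$$

*Low orders.* Let $k\le k_0$. In a connected graph each $x_i$ is within distance $\theta$ of some $y_l$. Hence
$$\sup|V^J_k(\xi)|\le C(Mv)^J.$$
By summing over spanning trees, the graph on $J+k$ independent uniform points is connected with probability at most $Cv^{J+k-1}$. Hence
$$\int|V^J_k(\xi)|\,d(n\mu)^{\otimes k}\le CN(Mv)^J(nv)^k .$$
Multiplying these bounds, and using $Mv=N^{-\gamma}$ and (12), we obtain
$$\|V^J_k(\xi)\|_n^2\le Cd^{3k_0}N^{-5}.\tag{20}$$

Take $\kappa_k=\sum_{j=1}^{J-1}V^j_k(\emptyset)$ for $k\le k_0$. By (19) and (20), all remaining terms of (17) contribute $O(N^{-3/2})$. $\square$

We can now hide the sign of $Y$. Put $a_*=1-2d^{-2}$.

**Lemma 5** *For large $d$ there are random functions $F_+,F_-$, independent of $\Xi$, with the following properties.*

*(a) With probability at least $1-1/N$, we have $F_\pm\in\Lambda(\beta,2d^{-2})$ and $\|F_\pm\|_\infty\le ud^{-2}$.*

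*(b) The laws of $X$ under the random signals $f_\pm=\pm a_*Y+F_\pm$ are within $N^{-1/2}$ in total variation.*

*Proof.* Let $\alpha=d^{-3}$ and $m=d^{3k_0+1}$. The map $b\mapsto(\sum_qb_q^k)_{k=1}^{k_0}$ on $(0,1)^{k_0}$ has a nonzero Jacobian, of Vandermonde type, at the point $b_q^0=q/(k_0+1)$. By the inverse function theorem, for large $d$ there are functions $b_q:[-1,1]\to(0,1)$, with derivatives bounded by $C$, such that
$$\sum_qb_q(a)^k=\sum_q(b_q^0)^k-\frac{a^k}{m\alpha^k},\qquad1\le k\le k_0 .$$
Here we used $m\alpha^k\ge d$.

Let $a_0(a)=a$, and let the list $a_1(a),\dots,a_{mk_0}(a)$ contain each $\alpha b_q(a)$ exactly $m$ times. Then $\sum_{i\ge0}a_i(a)^k$ is constant in $a$, so
$$\sum_{i\ge0}a_i'(a)\,a_i(a)^{k-1}=0,\qquad1\le k\le k_0.\tag{21}$$
Let $Y_0=Y,Y_1,\dots,Y_{mk_0}$ be independent copies of $Y$. Put
$$f_a=\sum_{i\ge0}a_i(a)Y_i,\qquad F_\pm=\sum_{i\ge1}a_i(\pm a_*)Y_i .$$

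To differentiate $E\phi(f_a)$, apply Lemma 4 to each copy, conditionally on the others. The coefficients $\langle E\phi_k(f_a),\kappa_k\rangle_n$ are the same for every copy, so the main terms cancel by (21). Thus $|\partial_aE\phi(f_a)|\le Cm/N$ for every test. Since $m$ is polynomial in $d$ and $N$ is exponential, (b) follows.

For (a), take a $\theta/d$-net of the sphere with at most $(2d)^dN$ points. The number of centres of $Y_1,\dots,Y_{mk_0}$ within $(1+1/d)\theta$ of a given net point is Poisson. Its mean is at most $e\,mk_0Mv\le e^{-cd}$, so it is at least $d$ with probability at most $e^{-cd^2}$. Hence, with probability at least $1-1/N$, fewer than $d$ of these functions are nonzero at any point of the sphere. On this event $|F_\pm|\le\alpha du$, and the Hölder constant of $F_\pm$ is at most $2\alpha d$. $\square$

Let $P_\pm$ be the joint law of $(\Xi,F_\pm,X)$ under the signal $f_\pm$. We next show that the data cannot exclude all the centres from half of the sphere.

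**Lemma 6** *Let $A=A(X)\subset S_d$ be a jointly measurable random set with $\mu(A)\ge1/2$. Then*
$$P_\pm(A\text{ contains no centre of }\Xi)\le2N^{-\gamma^2}.$$

*Proof.* Fix the sign and call the probability $p$. Let $P$ be the law $P_\pm$ with an independent uniform point $z=(x,s)$ adjoined. Let $D$ be the event that $x\in A$ and that $A$ contains no centre of $\Xi$. Then $P(D)\ge p/2$.

Define $P'$ by keeping the law of $(z,\Xi,F_\pm)$ and adding $\pm a_*\Delta_z(\Xi)$ to the signal. By (13),
$$MP'(D)=P_\pm(A\text{ contains exactly one centre of }\Xi)\le1 .$$
The added signal has $\|\cdot\|_n$-norm at most $t$. Hence $E'(dP/dP')^q\le e^{q(q-1)t^2/2}$ for $q>1$. Hölder's inequality with $q=1/(1-\gamma)$ gives
$$P(D)\le M^{-(q-1)/q}e^{(q-1)t^2/2}=N^{-(q-1)\{(1-\gamma)^2-(1-3\gamma)\}}\le N^{-\gamma^2}.\qquad\square$$

Let $\hat f$ be any estimator, and let $b(X)$ be the smallest median of the function $\hat f$ under $\mu$. Put $u'=(1-3d^{-2})u$, and let $\bar b$ be the projection of $b$ onto $[-u',u']$.

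On the event in Lemma 5(a), $f_\pm\in\Lambda$, and $\pm f_\pm\ge u'$ at every centre of $\Xi$. Apply Lemma 6 to $\{\hat f\le b\}$ under $P_+$ and to $\{\hat f\ge b\}$ under $P_-$. With $P_\pm$-probability at least $1-3N^{-\gamma^2}$,
$$f_\pm\in\Lambda\qquad\text{and}\qquad\|\hat f-f_\pm\|_\infty\ge u'\mp\bar b .$$
By Lemma 5(b), $|E_+\bar b-E_-\bar b|\le2u'N^{-1/2}$. Averaging over the two signs gives
$$\sup_{f\in\Lambda}E_f\|\hat f-f\|_\infty\ge u'(1-CN^{-\gamma^2})=u(1-o(1/d)).$$
This proves the first assertion of Theorem 1.

For the second assertion, apply the first with $n=(1\pm\gamma)n_d(\theta)$. By Lemma 7, $n\to\infty$ and $d=O(\log n)$. By Lemma 7(d), $\mp\log(\theta_n/\theta)\ge c\gamma/d$. Thus eventually $R<\theta^\beta$ for the plus sign and $R>\theta^\beta$ for the minus sign. Finally, $R$ is nonincreasing in $n$, since one can add noise to the data and average the estimator over that noise. $\square$

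## 4 Estimation with General Loss Functions

We prove Theorem 2. By (1) and (2), it suffices to consider subsequences along which $\theta_n\to\theta_\infty\in[0,\pi/2]$.

*Upper bound.* If $\theta_\infty<\pi/2$, then $d=O(\log n)$, and (9) gives $\limsup r(w)\le w(1)$. If $\theta_\infty=\pi/2$, use the constant estimator $\int dX$. By Jensen's inequality its bias is at most $\int\delta(x,\cdot)^\beta d\mu\le(\pi/2)^\beta$. Its variance is $1/n$, so the same conclusion holds.

*Lower bound for convex losses.* If $\theta_\infty=0$, then (11) gives $\liminf r(w)\ge w(1)$ for every loss function, convex or not. Otherwise $d\to\infty$. Fix $0<\theta<\theta'<\theta_\infty$. By Lemma 7, eventually
$$nI(\theta)\le n_d(\theta')I(\theta)\le Cde^{-cd},\tag{22}$$
with constants depending on $\theta,\theta'$.

The laws of $X$ under the two signals $\pm g_x$ therefore approach $P_0$ in total variation. Let $b$ be the projection of $\hat f(x)$ onto $[-u,u]$. For convex $w$,
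$$\tfrac12w\big((u-b)/\psi\big)+\tfrac12w\big((u+b)/\psi\big)\ge w(u/\psi).$$
Letting $\theta\uparrow\theta_\infty$ proves (i).

*Sufficiency in (ii).* Assume $0<\theta<\theta_\infty\le2^{-1/\beta}\pi$. Choose $0<\rho<1$ with $\arccos(-\rho^2)>2^{1/\beta}\theta$, and fix an integer $k$. Let $G,G_i,G_i'$, $i\le k$, be independent standard Gaussian vectors in $\mathbf R^{d+1}$. Let $x_i$ and $x_i'$ be the directions of
$$\rho G+\sqrt{1-\rho^2}\,G_i\qquad\text{and}\qquad-\rho G+\sqrt{1-\rho^2}\,G_i' .$$
Take $f=\max_ig_{x_i}-\max_ig_{x_i'}$. We have $x_i\cdot x_j'\to-\rho^2$ in probability. By (10), with probability tending to one, $f\in\Lambda$, $f(x_i)=u$ and $f(x_i')=-u$. An error smaller than $u$ then requires $A=\{\hat f>0\}$ to contain every $x_i$ and no $x_i'$.

By (22), at a cost of $o(1)$ in probability, we may replace $X$ by pure noise independent of these points. Given $A$, the probability of the required separation is
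$$E\big[h(G)^k(1-h(-G))^k\big],\qquad h(z)=P(x_1\in A\mid G=z).$$
This is zero if $\mu(A)$ is $0$ or $1$. Otherwise, the Neyman–Pearson lemma for a Gaussian shift shows that $\Phi^{-1}\circ h$ is Lipschitz with constant $\rho/\sqrt{1-\rho^2}$. The variable
$$V=\Phi^{-1}(h(G))-\Phi^{-1}(h(-G))$$
has mean zero, and $EV^2\le4\rho^2/(1-\rho^2)$ by the Gaussian Poincaré inequality. Also,
$$\min\{h(G),1-h(-G)\}\le\Phi(V/2).$$
The separation probability is thus at most $E\Phi(V/2)^k$. This tends to zero as $k\to\infty$, uniformly in $A$ and $d$. Hence $\liminf r(w)\ge w((\theta/\theta_\infty)^\beta)$, and we let $\theta\uparrow\theta_\infty$.

*Necessity in (ii).* Suppose that $\theta_\infty^\beta>\pi^\beta/2$. Every $f\in\Lambda$ has oscillation at most $\pi^\beta$, so $\|f-m_f\|_\infty\le\pi^\beta/2$ for some constant $m_f$.

The class $\Lambda$ is compact in $L_2$ modulo constants. For each $n$ and $d$ we can therefore choose a nonconstant spherical harmonic $h$, of unit $L_2(\mu)$ norm and of such high degree that $\sqrt n\,|\int fh\,d\mu|\le1$ on $\Lambda$. The constant estimator
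$$\hat f=\int(1+\sqrt n\,h)\,dX$$
is normal, with variance $1+1/n$ and mean within $1+\pi^\beta/2$ of $m_f$.

Choose $b<1$ with $b\theta_\infty^\beta>\pi^\beta/2$. Then $P_f(\|\hat f-f\|_\infty\le b\psi)$ is bounded away from zero, uniformly in $f\in\Lambda$ and large $n$. For a loss function equal to $0$ on $[0,b]$ and to $1$ on $[1,\infty)$, we get $\limsup r(w)<w(1)$ along the subsequence. $\square$

## Appendix

We collect the estimates for caps used above, and then derive (1)–(4).

**Lemma 7** *Let $0<\theta\le\theta_1<\pi/2$ and $d\ge1$.*

*(a) For $0<\lambda\le1$ and $0<\rho\le\pi$,*
$$v(\lambda\rho)\ge\lambda^dv(\rho),\qquad v(\lambda\theta)\le\lambda^{cd}v(\theta),\qquad \frac{\sin^d\theta}{\pi d}\le v(\theta)\le\sin^d\theta .$$

*(b) We have $\int g_x^j\,d\mu\asymp v\,(u/d)^j$ for $j=1,2$. For some constant $C_1$,*
$$Q_x\{y:\delta(x,y)<\theta(1-C_1/d)\}\le1/4.$$

*(c) For $d$ large, $\|g_x-g_{x'}\|_{L_2(\mu)}\le C\sqrt d\,\theta^{-1}\delta(x,x')\,I(\theta)^{1/2}$.*

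*(d) We have $-\theta\,n_d'(\theta)/n_d(\theta)\asymp d$.*

*Proof.* The distance $\rho=\delta(x,y)$ has density proportional to $\sin^{d-1}\rho$. The first inequality of (a) follows from $\sin\lambda\rho\ge\lambda\sin\rho$. Moreover,
$$\int_0^\theta\sin^{d-1}\rho\,d\rho=\sin^d\theta\int_0^1s^{d-1}(1-s^2\sin^2\theta)^{-1/2}ds .$$
The last integral is at least $1/d$ and is increasing on $0<\theta\le\pi/2$. Since $v(\pi/2)=1/2$, the last pair of inequalities in (a) follows.

For $y$ uniform on the cap, let $p$ be the density of $\zeta=d\log(\theta/\rho)$. Then
$$(\log p)'=-\frac{1+(d-1)\rho\cot\rho}{d}\in[-1,-c].$$
Hence $ce^{-z}\le p(z)\le e^{-cz}$ and $P(\zeta>z)\le e^{-cz}$, which completes (a). Since $g_x=u(1-e^{-\beta\zeta/d})$ lies between $c\min(\zeta,1)u/d$ and $\zeta u/d$, we obtain the moment bounds in (b), and also $\int\zeta\,dQ_x\le C$. Markov's inequality gives the rest of (b).

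For (c), move $x$ along a geodesic at unit speed. For almost every $y$, the function $g_x(y)$ is absolutely continuous along the path. Inside the cap its derivative is $\beta\rho^{\beta-1}\omega\cdot\dot x$, where $\omega$ is the direction from $x$ to $y$. For large $d$, the squared $L_2$ norm of this derivative is
$$d^{-1}\beta^2\theta^{2\beta-2}v\,Ee^{2(1-\beta)\zeta/d}\le Cd\,\theta^{-2}I(\theta).$$
Integration along the path proves (c).

Finally, $\theta I'(\theta)/I(\theta)=2\beta u/\tau\asymp d$ by (b). By (a), $0\le\theta v'(\theta)/v(\theta)\le d$ and $\log N\ge cd$. These give (d). $\square$

**Lemma 8** *Let $0<\theta_0\le\theta\le\theta_1<\pi/2$ and $t^2\le2\log N$. Let $x,x'$ be independent and uniform. For fixed $A,B>0$ there is $k_0=k_0(A,B,\beta,\theta_0,\theta_1)$ such that, for large $d$,*
$$\sum_{k>k_0}\frac{A^k}{k!}E\langle g_x,g_{x'}\rangle_n^k\le N^{-B}.$$

*Proof.* We always have $0\le\langle g_x,g_{x'}\rangle_n\le t^2$. The event $\delta(x,x')\le\rho$ therefore contributes at most $\rho^dN^{2A}$. Since $\log N\le Cd$, this is at most $N^{-B}/2$ for a small fixed $\rho<\theta_0$.

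If $\delta(x,x')>\rho$, then $|x+x'|\le2\cos(\rho/2)$. A point $y$ in both caps satisfies $y\cdot(x+x')\ge2\cos\theta$. The intersection thus lies in a cap of radius $\theta'$, where $\cos\theta'=\cos\theta/\cos(\rho/2)$. By Lemma 7,
$$\langle g_x,g_{x'}\rangle_n\le nu^2v(\theta')\le Cd^3e^{-cd},$$
where $c>0$ depends on $\rho$ but not on $k_0$. For large $d$, this event contributes at most $e^{-ck_0d/2}$. This is at most $N^{-B}/2$ when $k_0$ is large. $\square$

For fixed $d$ and $\theta\to0$, we have $\log N\sim d\log(1/\theta)$ and, with $|S_0|=2$,
$$I(\theta)\sim\frac{|S_{d-1}|}{|S_d|}\,\frac{2\beta^2\theta^{2\beta+d}}{d(\beta+d)(2\beta+d)}.$$
This gives (1).

For $d\to\infty$, Lemma 7 gives, uniformly in $\theta\le\theta_1$,
$$n_d(\theta)=d^{O(1)}\frac{\log N}{\sin^{2\beta+d}\theta},\qquad\log n_d(\theta)\sim\log N\sim d\log(1/\sin\theta).$$
If $\log n\ge cd$, choose $\theta_1$ with $\log(1/\sin\theta_1)<c$. Then eventually $n_d(\theta_1)<n/2$, and (2) and (4) follow. For bounded $d$, (4) holds because the radius tends to zero. If $\log n=o(d)$, then eventually $n_d(\theta)>n$ for each fixed $\theta<\pi/2$. On the other hand, $n_d(\theta)\to0$ for $\theta>\pi/2$, since $\delta(x,\cdot)$ concentrates at $\pi/2$. Hence $\theta_n\to\pi/2$, which is (2) in this case. General sequences reduce to these cases by passing to subsequences.

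For fixed $0<\theta<\pi/2$ and $d\to\infty$, Laplace's method at the endpoint $\rho=\theta$ gives
$$v(\theta)\sim\frac{\sin^d\theta}{\sqrt{2\pi d}\,\cos\theta},\qquad I(\theta)\sim2v(\theta)\left(\frac{\beta\theta^{\beta-1}\tan\theta}{d}\right)^2 .$$
Substitution in $n_d(\theta)$ yields (3).

## References

[1] Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Relat. Fields* **72**, 289–303.

[2] Bertin, K. (2004). Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli* **10**, 873–888.

[3] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration inequalities.* Oxford University Press.

[4] Bubenik, P., Carlsson, G., Kim, P. T., and Luo, Z.-M. (2010). Statistical topology via Morse theory, persistence and nonparametric estimation. *Contemp. Math.* **516**, 75–92. arXiv:0908.3668.

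[5] Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Relat. Fields* **99**, 145–170.

[6] Janson, S. (1997). *Gaussian Hilbert spaces.* Cambridge University Press.

[7] Klemelä, J. (1999). Asymptotic minimax risk for the white noise model on the sphere. *Scand. J. Statist.* **26**, 465–473.

[8] Korostelev, A. P. (1993). Exact asymptotically minimax estimator for nonparametric regression in uniform norm. *Theory Probab. Appl.* **38**, 775–782.

[9] Korostelev, A., and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5**, 1099–1118.

[10] Last, G., and Penrose, M. (2017). *Lectures on the Poisson process.* Cambridge University Press.

[11] Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **113**, 221–253.

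[12] Lu, W., Ding, J., Zhang, H., and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv preprint.

[13] Rankin, R. A. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* **2**, 139–144.

[14] Ruelle, D. (1969). *Statistical mechanics: Rigorous results.* Benjamin, New York.

[15] Villani, C. (2009). *Optimal transport: Old and new.* Springer, Berlin.
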